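\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{defi*}{Definition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bB}{\mathbb{B}}

\title{\bf From Consistency to Detection Rates for Multiscale Graph Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Priebe and Vogelstein showed that the permutation test based on Multiscale Graph Correlation (MGC) is consistent against dependent distributions with finite second moments. We strengthen this theorem in two steps. For their statistic, we prove that first moments suffice, and that under bounded second moments a distance covariance of larger order than $n^{-1/2}$ is detected. This rate is sharp: a linear dependence of strength $\theta$ can require $\theta^{-4}$ observations. We then recenter the statistic at no extra computational order. The recentered test needs only $\theta^{-2}$ observations, is consistent against every dependent distribution, and satisfies an oracle inequality with no condition on the marginals. For H\"older likelihood ratios of order $s\le1$ and unknown, possibly singular marginals of intrinsic dimensions $p_0,q_0$, it adaptively attains the classical separation rate whenever $|p_0-q_0|<4s$. When the dimensions differ by more than $4s$, no test attains that rate.
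\end{abstract}

\section{Introduction}

Suppose that $(x_i,y_i)\in\Real^p\times\Real^q$, $i=1,\ldots,n$, are \emph{iid} draws from $F_{XY}$, and that one must decide between
\begin{align*}
&H_0:F_{XY}=F_XF_Y,\\
&H_A:F_{XY}\neq F_XF_Y.
\end{align*}
A consistency theorem for this problem raises two questions: which distributions it covers, and how many observations the test needs.

Distance correlation \cite{SRB} characterizes independence under finite first moments \cite{Lyons,Janson}. Shen, Priebe and Vogelstein \cite{SPV} localized it to nearest neighbor graphs, and defined MGC as a smoothed maximum over all neighborhood sizes; see \cite{eLife} for applications. Their main result \cite[Theorem 8]{SPV} states that the permutation test is valid, and consistent under their standing assumption of finite second moments. They ask when one test can be proved more powerful than another. To our knowledge, no detection rate has been established for MGC.

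More is known about other tests. Bounded kernels give consistency without moments \cite{HSIC}. Kernel, binning and basis expansion tests attain the minimax separation rate $n^{-2s/(4s+p+q)}$ for smoothness $s$, and adapt to $s$ at a logarithmic or iterated logarithmic cost \cite{LiYuan,Albert,BKS,KBW,Schrab}. These rate theorems assume bounded or smooth densities with respect to a known reference measure. For the two-sample problem, adaptation to intrinsic dimension is studied in \cite{APS}, and separation of chi-square type in \cite{HSL}. Counting the edges common to two neighbor graphs goes back to Friedman and Rafsky \cite{FR}, and many graph-based two-sample tests are known to have zero Pitman efficiency \cite{Bhat}.

We first improve the theorem of \cite{SPV} for the unchanged statistic, by lowering the moment condition and finding the sharp detection rate. The rate is slow because the distance matrices are centered before they are truncated. We then center after truncation and discard the edge lengths. Our main result, Theorem~\ref{thm:main}, shows that the resulting test is consistent with no assumption at all, and bounds its power at finite $n$. Unlike the independence rate theorems above, the bound involves no reference measure and no bound on a density.

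Section~\ref{sec:old} treats the original statistic. Section~\ref{sec:pop} introduces the population graph covariance, and Section~\ref{sec:new} gives the recentered test and its guarantees. Section~\ref{sec:con} concludes. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{The Power of Sample MGC}
\label{sec:old}

\subsection{Sample MGC Review}

Let $d_{ij}=\|x_i-x_j\|$, $m_j=\frac1{n-1}\sum_s d_{sj}$ and $A_{ij}=d_{ij}-m_j$. Let $R^A_{ij}$ be the rank of $d_{ij}$ among $d_{1j},\ldots,d_{nj}$, and put $A^k_{ij}=A_{ij}\I(R^A_{ij}\le k)$. Ties may be kept, or broken once before any permutation. Define $d'_{ij},m'_j,B_{ij},R^B_{ij},B^l_{ij}$ from the $y$'s in the same way. With $\hat E$ the average over $i\ne j$, the local covariance of \cite{SPV} is
\[
dCov^{k,l}=\hat E(A^k_{ij}B^l_{ji})-\hat E(A^k_{ij})\hat E(B^l_{ij}).
\]
The local variance $dVar^k$ is $dCov^{k,k}$ of a sample with itself. The local correlation $dCorr^{k,l}$ divides $dCov^{k,l}$ by the geometric mean of the two local variances, and is set to $0$ if either is below a cutoff $\epsilon>0$. We keep $\epsilon$ fixed, as in the population definition of \cite{SPV}.

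Given $\tau_n\ge0$, take the largest connected component of
\[
\{(k,l):dCorr^{k,l}>\max(\tau_n,dCorr^{n,n})\}.
\]
Sample MGC, written $c^*$, is the largest local correlation in this component if it has at least $2n$ elements, and is $dCorr^{n,n}$ otherwise.

The p-value of a statistic is the probability $P_\pi$, under a uniform permutation $\pi$ of the $y$'s, that it is at least its observed value. The test rejects if the p-value is at most $\alpha\in(0,1)$. The next two theorems also hold with the strict inequality used in \cite{SPV}.

\subsection{Consistency and Detection Rate}

As in \cite{SPV}, the population quantities $dCov$ and $dVar$ are defined without a square root.

\begin{thm}
\label{thm:old}
For any thresholds $\tau_n$, the power of Sample MGC tends to $1$ in each of the following cases.
\begin{description}
\item[(a)] $X$ and $Y$ are dependent with finite first moments, and $\min\{dVar(X),dVar(Y)\}>\epsilon$.
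\item[(b)] The distribution and the dimensions may vary with $n$, $E\|X\|^2+E\|Y\|^2$ is bounded, $\liminf\min\{dVar(X),dVar(Y)\}>\epsilon$, and $\sqrt n\,dCov(X,Y)\to\infty$.
\end{description}
\end{thm}

The rate in (b) cannot be improved, even for a linear regression with uniform marginals.

\begin{thm}
\label{thm:slow}
Let $(X,Y)$ have density $1+\theta_n(2x-1)(2y-1)$ on $[0,1]^2$ with $0\le\theta_n\le1$, so that $dCov(X,Y)=\theta_n^2/225$ and both distance variances equal $2/45$. Assume $\epsilon<2/45$, $\tau_n=o(n^{-1/2})$ and $\alpha<1/2$. The power of Sample MGC tends to $1$ if $n^{1/4}\theta_n\to\infty$, and has upper limit less than $1$ if $n^{1/4}\theta_n\to0$.
\end{thm}

This covers the threshold recommended in \cite{SPV}. That threshold is the upper $0.02/n$ quantile of a centered Beta variable with fourth moment $O(n^{-4})$, so it is $O(n^{-3/4})$ by Markov's inequality.

Pearson's test detects this alternative once $n^{1/2}\theta_n\to\infty$. Hence the near equality of powers for linear relationships, observed at small $n$ in \cite{SPV}, does not persist for weak signals. The proof identifies the cause. Truncation destroys the centering, so under independence the local covariances fluctuate as $n^{-1/2}$ times a nondegenerate Gaussian field.

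\section{Local Graph Covariance for Random Variables}
\label{sec:pop}

\subsection{Definition}

No regularity is assumed from now on. Following \cite{DGKL}, we break ties with independent uniform marks $U,U'$ on $[0,1]$. Let $\mu$ and $\nu$ be the laws of $\xi=(X,U)$ and $\eta=(Y,U')$, let $P$ be their joint law, and let $\Pi=\mu\otimes\nu$. For $\xi=(x,u)$ and $\xi'=(x',u')$, order the pairs $D(\xi,\xi')=(\|x-x'\|,|u-u'|)$ lexicographically, and set
\[
F(\xi,\xi')=\mu\{\zeta:D(\xi,\zeta)\le D(\xi,\xi')\},\qquad N_\rho(\xi)=\{\xi':F(\xi,\xi')\le\rho\}.
\]
For fixed $\xi$ and $\xi'\sim\mu$, the variable $F(\xi,\xi')$ is a randomized probability integral transform. It is therefore uniform, and $\mu(N_\rho(\xi))=\rho$.

\begin{defi*}
For $\rho,\sigma\in(0,1]$, let
\[
g_\rho(\xi,\xi')=\tfrac12\{\I(\xi'\in N_\rho(\xi))+\I(\xi\in N_\rho(\xi'))\},
\]
and define $h_\sigma(\eta,\eta')$ likewise from $\nu$. The local graph covariance is
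\[
gCov^{\rho,\sigma}(X,Y)=\iint g_\rho(\xi,\xi')h_\sigma(\eta,\eta')\,d(P-\Pi)(\xi,\eta)\,d(P-\Pi)(\xi',\eta').
\]
\end{defi*}

\subsection{Limit at Small Scales}

If $F_{XY}$ has density $1+f$ with respect to $F_XF_Y$, let $\chi^2=\int f^2d\Pi$. Otherwise let $\chi^2=\infty$. This is Pearson's mean square contingency, which vanishes exactly under independence. When $\chi^2<\infty$, define the roughness at scale $(\rho,\sigma)$ by
\[
\cE(\rho,\sigma)=\frac1{\rho\sigma}\iint g_\rho h_\sigma\,\{f(x,y)-f(x',y')\}^2\,d\Pi\,d\Pi .
\]
It is the mean squared increment of $f$ along an edge common to both graphs.

\begin{thm}
\label{thm:pop}
For every $F_{XY}$, as $\rho,\sigma\to0$,
\[
gCov^{\rho,\sigma}(X,Y)/(\rho\sigma)\to\chi^2\in[0,\infty].
\]
If $\chi^2<\infty$, then also $\cE(\rho,\sigma)\to0$, and at every scale
\begin{equation}
\label{eq:bias}
gCov^{\rho,\sigma}(X,Y)/(\rho\sigma)\ge\chi^2/4-\cE(\rho,\sigma)/2.
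\end{equation}
\end{thm}

In \cite{SPV}, consistency is inherited from the global scale. Here the local scales alone reveal every dependence.

\section{Recentered MGC}
\label{sec:new}

\subsection{Sample Statistic}

For a symmetric $n\times n$ matrix $A$ and distinct indices $I=(i,i';j,j')$, write
\[
\square A_I=A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'}.
\]
Let $V(A,B)$ be the average of $\frac14\square A_I\,\square B_I$ over all such $I$. This is the U-centered inner product of \cite{Song,SR}. For matrices with zero diagonal, with dots denoting sums,
\begin{equation}
\label{eq:V}
n(n-3)V(A,B)=\sum_{i,j}A_{ij}B_{ij}-\frac{2}{n-2}\sum_iA_{i\cdot}B_{i\cdot}+\frac{A_{\cdot\cdot}B_{\cdot\cdot}}{(n-1)(n-2)}.
\end{equation}
The statistic is computed in the following steps.

\begin{description}
\item[Input:] Marked observations $(\xi_i,\eta_i)$, $i\le n$, where $n\ge8$. Marks move with their observations under permutation.
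\item[Graphs:] Let $\mathcal D_n=\{2^{-a}:a=1,2,\ldots,\ n2^{-a}\ge\log^2n\}$, and let $R_{ij}$ be the number of $t\ne i$ with $D(\xi_i,\xi_t)\le D(\xi_i,\xi_j)$. For $\rho\in\mathcal D_n$, put $G^\rho_{ii}=0$ and
\[
G^\rho_{ij}=\tfrac12\{\I(R_{ij}\le n\rho)+\I(R_{ji}\le n\rho)\},\qquad i\ne j.
\]
Define $H^\sigma$ from the $\eta$'s in the same way.
\item[Global Scale:] Compute $c_0=V(d,d')/\sqrt{V(d,d)V(d',d')}$, the bias-corrected distance correlation, with $0/0=0$.
\item[Output:] With $\ell(\rho,\sigma)=\{\log\log_2(1/(\rho\sigma))\}^{1/2}$, Recentered MGC is
\[
\hat c=\max\Big\{c_0,\ \max_{\rho,\sigma\in\mathcal D_n}\frac{V(G^\rho,H^\sigma)}{\sqrt{\rho\sigma}\;\ell(\rho,\sigma)}\Big\}.
\]
\end{description}

The weight $\ell$ replaces the connected component step; calibrating each scale separately follows \cite{DS}. Ranking costs $O(n^2\log n)$. After that, each permutation costs $O(n^2)$: tabulate the pairs $(i,j)$ by the dyadic levels of their ranks, take cumulative sums, and use Equation~\ref{eq:V}. These are the orders for Sample MGC.

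\subsection{Permutation Test}

Recentering brings the critical value down to order $1/n$, whatever the data.

\begin{lem}
\label{lem:perm}
There is $C=C(p,q)$ such that, for almost every marked sample from any distribution, the permuted statistic satisfies $P_\pi(n\hat c\ge x)\le C/x^2$ for all $x>0$.
\end{lem}

\begin{thm}
\label{thm:main}
Let $\alpha,\beta\in(0,1)$. The permutation test based on Recentered MGC has the following properties.
\begin{description}
\item[(a)] Its type 1 error is at most $\alpha$.
\item[(b)] It is consistent against every dependent distribution on $\Real^p\times\Real^q$.
\item[(c)] There are $C_0$ and $n_0$, depending only on $p,q,\alpha,\beta$, such that for $n\ge n_0$ its power is at least $1-\beta$ against every $F_{XY}$ with $\chi^2<\infty$ and
\begin{equation}
\label{eq:oracle}
\chi^2\ge\min_{\rho,\sigma\in\mathcal D_n}\Big\{4\cE(\rho,\sigma)+C_0\frac{\ell(\rho,\sigma)}{n\sqrt{\rho\sigma}}\Big\}.
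\end{equation}
\end{description}
\end{thm}

A fixed scale in Equation~\ref{eq:oracle} gives the parametric rate in every direction, with no logarithmic loss.

\begin{cor}
\label{cor:root}
Let the marginals be fixed, and let $f=f_n$ satisfy $f_n/\theta_n\to\phi\ne0$ in $L^2(F_XF_Y)$. If $\sqrt n\,\theta_n\to\infty$, the power of Recentered MGC tends to $1$.
\end{cor}

In the model of Theorem~\ref{thm:slow}, the required sample size thus drops from order $\theta^{-4}$ to order $\theta^{-2}$.

\subsection{Separation Rates for Unknown Marginals}

Fix $s\in(0,1]$ and $M\ge1$. Say that a distribution has dimension at most $p_0>0$ if one of the following holds for all $t\in(0,1]$.
\begin{description}
\item[(D1)] $p_0>2s$, and the support is covered by at most $Mt^{-p_0}$ Borel sets of diameter at most $t$.
\item[(D2)] Every closed ball of radius $t$ centered in the support has mass at least $t^{p_0}/M$.
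\end{description}
Condition (D1) restricts only the support, so the distribution on it is arbitrary. Let $\cH(s,M,p_0,q_0)$ consist of all $F_{XY}$ whose marginals have dimensions at most $p_0$ and $q_0$, and for which
\begin{equation}
\label{eq:holder}
|f(z)-f(z')|\le M\min(1,\|z-z'\|)^s
\end{equation}
on the product of the supports. Put
\[
\delta_n(s)=\big(\sqrt{\log\log n}/n\big)^{2s/(4s+p_0+q_0)}.
\]

\begin{thm}
\label{thm:rate}
Assume $|p_0-q_0|<4s$. For all $\alpha,\beta\in(0,1)$ there is $L$ such that, for large $n$, Recentered MGC has power at least $1-\beta$ against every member of $\cH(s,M,p_0,q_0)$ with $\chi\ge L\delta_n(s)$.
\end{thm}

The test uses none of $s,M,p_0,q_0$. The next theorem shows that the rate is optimal and that, apart from its boundary case, the condition on the dimensions is necessary. Part (a) is the classical argument of Ingster \cite{Ingster}, included for completeness. Part (b) adapts the construction of Diakonikolas and Kane \cite{DK} for contingency tables.

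\begin{thm}
\label{thm:lower}
Let $(p_0,q_0)=(p,q)$, and let $M$ be large enough in terms of $p,q$. Every sequence of level $\alpha$ independence tests has minimal power at most $\alpha+o(1)$ over each of these sets.
\begin{description}
\item[(a)] The union over $s\in[s_1,s_2]$ of $\{F\in\cH(s,M,p,q):\chi\ge c\delta_n(s)\}$, where $0<s_1<s_2\le1$ and $c>0$ is small enough.
\item[(b)] The set $\{F\in\cH(s,M,p,q):\chi\ge n^{-b}\}$, where $p>q+4s$ and $b>3s/(4s+2p+q)$.
\end{description}
\end{thm}

When $p>q+4s$, one has $3s/(4s+2p+q)<2s/(4s+p+q)$. Unrestricted marginals then make the problem polynomially harder for every test.

\section{Conclusion}
\label{sec:con}

Sample MGC is consistent under first moments, and its detection threshold for distance covariance is $n^{-1/2}$. Recentering removes every assumption from the consistency theorem, restores the parametric rate, and gives optimal adaptation with unknown marginals.

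Several questions remain. We do not know whether first moments are necessary for the original statistic. Theorem~\ref{thm:rate} does not exploit smoothness beyond $s=1$, and we have no upper bound matching Theorem~\ref{thm:lower}(b). The exponents depend only on the intrinsic dimensions, but our constants grow exponentially with the ambient ones. Finally, we make no claim about which statistic is better at small sample sizes.

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}
\label{sec:proofs}

The constant $C$ may change from line to line. It is absolute in the first two proofs, and afterwards depends only on $p,q$ unless stated otherwise. The symbols $\varepsilon_a,\varepsilon'_b$ denote independent uniform signs.

\subsection*{Theorem~\ref{thm:old}}
\begin{proof}
Since $A_{ij}=\frac1{n-1}\sum_{s\ne i,j}(d_{ij}-d_{sj})$ and $|d_{ij}-d_{sj}|\le d_{is}$, we have $|A_{ij}|\le m_i$. Likewise $|B_{ji}|\le m'_j$. A bar will denote an average over the sample. We bound the permuted statistic in (i), estimate the observed one in (ii), and compare them in (iii).

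\textbf{(i)}: Fix the data. The product $\hat E(A^k)\hat E(B^l)$ is the average of $A^k_{ij}B^l_{\pi(j')\pi(i')}$ over $i\ne j$ and $i'\ne j'$. Restricting to four distinct indices changes it by at most a combination of the numbers $m_im'_{\pi(j')}$ with total weight $C/n$. So, up to an error whose maximum over $k,l$ has mean at most $C\overline m\,\overline{m'}/n$, the permuted $dCov^{k,l}$ is the average over distinct indices of
\[
A^k_{ij}\big(B^l_{\pi(j)\pi(i)}-B^l_{\pi(j')\pi(i')}\big).
\]

We use Hoeffding's averaging device \cite{Hoeffding}. Let $\pi_1$ be a uniform permutation independent of $\pi$. Then $\pi_1$ and $\pi_2=\pi\circ\pi_1$ are independent and uniform. Cut the positions into $N=\lfloor n/4\rfloor$ blocks of four. In block $a$, let $i_a,j_a$ be the first two values of $\pi_1$, and let $u_a,v_a,u'_a,v'_a$ be the values of $\pi_2$. The average above is the conditional mean, given $\pi$, of
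\[
\frac1N\sum_aA^k_{i_aj_a}\big(B^l_{v_au_a}-B^l_{v'_au'_a}\big).
\]
Exchanging $(u_a,v_a)$ with $(u'_a,v'_a)$ preserves the joint law of $\pi_1,\pi_2$ and flips the sign of the $a$th term. After Jensen's inequality we may therefore insert signs $\varepsilon_a$.

Quadrants form a VC class, so Dudley's entropy bound \cite[Corollary 2.2.8 and Theorem 2.6.4]{VW} gives, for any fixed numbers $b_a,r_a,r'_a$,
\[
E\max_{k,l}\Big|\sum_a\varepsilon_ab_a\I(r_a\le k,\ r'_a\le l)\Big|\le C\Big(\sum_ab_a^2\Big)^{1/2}.
\]
Consequently
\[
\Omega_n:=E_\pi\max_{k,l}|dCov^{k,l}|\le\frac CN\,E\Big(\sum_a(m_{i_a}m'_{v_a})^2\Big)^{1/2}+\frac{C\overline m\,\overline{m'}}n .
\]
Note that $m_i\le\|x_i\|+\frac1{n-1}\sum_s\|x_s\|$. In case (b), Jensen's inequality gives
\[
\Omega_n\le C\big(\overline{m^2}\;\overline{m'^2}/n\big)^{1/2}=O_P(n^{-1/2}).
\]
In case (a), separate the terms in which both factors are at most $L$, and bound the Euclidean norm of the others by their sum:
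\[
\Omega_n\le C\Big\{\frac{L^2}{\sqrt n}+\overline{m\I(m>L)}\;\overline{m'}+\overline m\;\overline{m'\I(m'>L)}+\frac{\overline m\,\overline{m'}}n\Big\}.
\]
Letting $n\to\infty$ and then $L\to\infty$, the strong law gives $\Omega_n\to0$ almost surely.

\textbf{(ii)}: We have $\hat E(A)=\hat E(B)=0$ and
\[
A_{ij}B_{ji}=(n-1)^{-2}\sum_{s,t\notin\{i,j\}}(d_{ij}-d_{sj})(d'_{ji}-d'_{ti}).
\]
The terms with $s=t$ contribute at most $\sum_sm_sm'_s/(n(n-1))$ in absolute value to $dCov^{n,n}$. This is $o_P(1)$ in case (a), because $\max_sm_s/n\to0$, and is $O_P(1/n)$ in case (b). The other terms give $1+O(1/n)$ times the U-statistic with kernel $(d_{12}-d_{32})(d'_{21}-d'_{41})$. The kernel is bounded by $d_{13}d'_{24}$, a product of independent factors. Hence it is integrable in case (a), and has bounded second moment in case (b).

To find its mean, let $m(x)=E\|x-X\|$ and $\tilde d_{12}=d_{12}-m(x_1)-m(x_2)+Em(X)$, and define $m'(y),\tilde d'_{12}$ likewise. Under first moments $dCov(X,Y)=E(\tilde d_{12}\tilde d'_{12})$, and this is positive exactly under dependence \cite{Lyons}. Integrating out observations $3$ and $4$, the mean is
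\[
E\big[\{\tilde d_{12}+m(x_1)-Em(X)\}\{\tilde d'_{12}+m'(y_2)-Em'(Y)\}\big]=dCov(X,Y).
\]
Indeed, the three extra products are integrable because $|\tilde d_{12}|\le2m(x_1)+Em(X)$ and $|\tilde d'_{12}|\le2m'(y_2)+Em'(Y)$, and each has mean zero on conditioning on one observation.

Thus $dCov^{n,n}-dCov(X,Y)$ is $o_P(1)$ in case (a) and $O_P(n^{-1/2})$ in case (b). The same holds for the two variances.

\textbf{(iii)}: The observed $c^*$ is at least $dCorr^{n,n}$, and a permuted $c^*$ is at most $\max_{k,l}|dCov^{k,l}|/\epsilon$. When $dCorr^{n,n}>0$, Markov's inequality bounds the p-value by $\Omega_n/(\epsilon\,dCorr^{n,n})$. By (i) and (ii), the p-value tends to $0$ in probability.
\end{proof}

\subsection*{Theorem~\ref{thm:slow}}
\begin{proof}
The first claim follows from Theorem~\ref{thm:old}(b), so let $\theta_n=o(n^{-1/4})$. Put
\[
Z_n(\rho,\sigma)=\sqrt n\,dCov^{\lceil n\rho\rceil,\lceil n\sigma\rceil},\qquad\rho,\sigma\in(0,1].
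\]
We show that (i) $Z_n$ has the same Gaussian limit before and after permutation, (ii) the limit is nondegenerate, and (iii) the critical value is at least of order $n^{-1/2}$.

\textbf{(i)}: We treat two cases together. The first is the observed sample. The second is the permuted sample, given a fixed sequence of tie-free marginal samples whose empirical laws converge to the uniform law; there $\theta_n$ is to be read as $0$.

For a signed measure $\lambda$ on $[0,1]^2$, let $\|\lambda\|_R$ be the supremum of $|\lambda(J\times J')|$ over intervals $J,J'$. Let $P_n$ be the empirical law, $\Pi_n$ the product of its marginals, and $\Delta_n=P_n-\Pi_n$. The quantity $e_n=\|\Pi_n-dz\|_R$ is $O_P(n^{-1/2})$ in the first case and $o(1)$ in the second. With $\phi(x,y)=(2x-1)(2y-1)$, put
\[
\bB_n=\sqrt n(\Delta_n-\theta_n\phi\,dz).
\]
Its distribution function converges weakly, in the supremum norm, to the continuous centered Gaussian process $\bB$ with covariance $(x\wedge x'-xx')(y\wedge y'-yy')$. In the first case this follows from Donsker's theorem for rectangles, which holds uniformly in the underlying law \cite[Section 2.8]{VW}. In the second it is the convergence of the empirical copula process under independence \cite{FRW}, composed with the marginal distribution functions.

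Let $J_n(x')$ be the smallest closed interval centered at $x'$ that contains at least $n\rho$ of the $x_i$, and put
\[
a_n(x,x')=\Big(|x-x'|-\frac1n\sum_i|x_i-x'|\Big)\I(x\in J_n(x')).
\]
Define $b_n$ from the $y_i$ and $\sigma$ in the same way, and let
\[
K_n(z,z')=a_n(x,x')b_n(y',y)+a_n(x',x)b_n(y,y').
\]
Let $a_\rho$ and $K$ be the analogues of $a_n$ and $K_n$ for uniform marginals. Put $Q_n=\Pi_n+\Delta_n/2$, a probability measure. Expanding $P_n\otimes P_n-\Pi_n\otimes\Pi_n$ gives
\begin{equation}
\label{eq:Zn}
Z_n=\sqrt n\iint K_n\,d\Delta_n\,dQ_n+O(n^{-1/2}).
\end{equation}
This and all the estimates below are uniform in $\rho,\sigma$.

The radius of $J_n(x')$ is $1$-Lipschitz in $x'$, so both endpoints are nondecreasing. In each argument, $a_n$ is therefore a bounded $2$-Lipschitz function times the indicator of an interval. Integration by parts gives
\begin{equation}
\label{eq:BV}
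\sup_{z'}\Big|\int K_n(z,z')\,d\lambda(z)\Big|\le C\|\lambda\|_R,
\end{equation}
and the same holds for $K$. Moreover, $J_n(x')\cap[0,1]$ and its population version are nested, with lengths differing by at most $e_n$. Hence $\iint|K_n-K|\,dz\,dz'\le Ce_n$. Define $\cL(\lambda)=\iint K\,d\lambda(z)\,dz'$, a function of $(\rho,\sigma)$. For bounded $\varphi$, these two facts and the symmetry of $K_n$ yield
\begin{equation}
\label{eq:lin}
\Big|\iint K_n\,\varphi(z)\,dz\,dQ_n(z')-\cL(\varphi\,dz)\Big|\le C\|\varphi\|_\infty(e_n+\|\Delta_n\|_R).
\end{equation}

First take $\varphi=\sqrt n\,\theta_n\phi$. The reflection $(x,x')\mapsto(1-x,1-x')$ preserves $K$ and changes the sign of $\phi$, so $\cL(\phi\,dz)=0$. The contribution of $\varphi$ to Equation~\ref{eq:Zn} is thus $O_P(\sqrt n\,\theta_n^2+\theta_n)=o_P(1)$.

Next let $\bB_n^N$ spread the mass of $\bB_n$ evenly over each cell of an $N\times N$ grid. For fixed $N$ its density is $O_P(1)$, so Equation~\ref{eq:lin} applies with error $o_P(1)$. By continuity of $\bB$, $\|\bB_n-\bB_n^N\|_R\to0$ in probability as $n\to\infty$ and then $N\to\infty$. With Equation~\ref{eq:BV}, we obtain $Z_n=\cL(\bB_n)+o_P(1)$.

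The linear map $\cL$ is bounded for $\|\cdot\|_R$. It sends bounded densities to continuous functions on $[0,1]^2$, since $K$ depends continuously on $(\rho,\sigma)$ in $L^1$. It therefore extends to the paths of $\bB$, and $Z_n$ converges weakly in the supremum norm to the continuous centered Gaussian field $Z=\cL(\bB)$.

\textbf{(ii)}: Let $u_\rho(x)=\int a_\rho(x,x')dx'$ and $v_\rho(x')=\int a_\rho(x,x')dx$. Then $\cL(\bB_n)=\int k\,d\bB_n$, where
\[
k(x,y)=u_\rho(x)v_\sigma(y)+v_\rho(x)u_\sigma(y).
\]
By the central limit theorem, $Var\,Z(\rho,\sigma)$ is the squared $L^2$ distance from $k$ to the functions of the form $k_1(x)+k_2(y)$. Since $v_1=0$, we have $Z(1,1)=0$.

Let $\rho,\sigma\in(0,1)$ and $\rho\ne1/2$. All points $x'\le\rho/2$ have the same neighborhood $[0,\rho]$, and $\int|x-x'|dx=x'^2-x'+1/2$. Hence $u_\rho$ has a jump at $x=\rho$ of size
\[
\Big|\int_0^{\rho/2}(\rho-\tfrac12-x'^2)\,dx'\Big|=\frac{\rho\,|\rho^2-12\rho+6|}{24},
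\]
which vanishes for only one $\rho$. The functions $v_\rho,v_\sigma$ are continuous, and $v_\sigma(y)=(1-\sigma)y^2+\mathrm{const}$ on $[0,\sigma/2]$. So the jump of $k$ across $x=\rho$ depends on $y$, and $k$ is not additive. Thus $Var\,Z>0$ almost everywhere. By Fubini's theorem, $\{Z=0\}$ almost surely has area zero.

\textbf{(iii)}: Work in the permuted case. The local variances are at most $1$, and satisfy $dVar^k=dVar^n+O(1-k/n)$ with $dVar^n\to2/45$. So for large $n$ the cutoff is inactive on a fixed neighborhood of $(1,1)$.

Choose an interior point of this neighborhood where $Var\,Z>0$. There $Z>0$ with probability $1/2>\alpha$. By continuity and (ii), we can choose a small closed square $Q$ around it, and then $c>0$, such that with probability greater than $\alpha$,
\[
\min_QZ>0\qquad\text{and}\qquad\operatorname{area}\{|Z|\le2c\}<\operatorname{area}(Q).
\]
Take an almost surely convergent representation of $Z_n$, and consider this event for large $n$. Since $\max(\tau_n,dCorr^{n,n})=o(n^{-1/2})$, all scales meeting $Q$ pass the threshold. The largest component thus has at least $n^2\operatorname{area}(Q)\ge2n$ elements. Fewer than $n^2\operatorname{area}(Q)$ scales have $|Z_n|\le c$, and $Z_n>0$ on the component. So the component contains a scale with $Z_n>c$, and $\sqrt n\,c^*>c$.

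We have shown that $\liminf P_\pi(\sqrt n\,c^*>c)>\alpha$ along every admissible sequence of marginal samples. By the subsequence criterion, $P_\pi(\sqrt n\,c^*>c)>\alpha$ with probability tending to $1$.

For the observed sample, $\sqrt n\,c^*\le\|Z_n\|_\infty/\epsilon$. The probability of accepting $H_0$ therefore has lower limit at least $P(\|Z\|_\infty<c\epsilon)$. This is positive, because a centered Gaussian law on a separable Banach space charges every ball around $0$.
\end{proof}

\subsection*{Degree Bounds}

The following lemma is a form of Stone's cone argument \cite{Stone,DGKL}. Write $N^*_\rho(\zeta)=\{\xi:\zeta\in N_\rho(\xi)\}$ and $\kappa_p=5^p+2$.

\begin{lem}
\label{lem:cone}
The set $N^*_\rho(\zeta)\setminus\{\zeta\}$ splits into at most $\kappa_p$ Borel sets $S$ with $g_\rho\ge1/2$ on $S\times S$. Moreover $\mu(N_\rho^*(\zeta))\le2\kappa_p\rho$, so that
\[
\rho/2\le\int g_\rho(\zeta,\xi)\,d\mu(\xi)\le C\rho.
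\]
Almost surely, every row sum of $G^\rho$ is at most $Cn\rho$.
\end{lem}

\begin{proof}
By a volume argument, the unit sphere splits into at most $5^p$ Borel sets in which all distances are below $1$. If $a,b$ have directions in the same set and $0<\|a\|\le\|b\|$, then
\[
\|a-b\|\le\|a\|\,\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|+\|b\|-\|a\|<\|b\|.
\]
Classify the points $\xi\ne\zeta$ by their direction from $\zeta$. Points at the same location as $\zeta$ form two further classes, according to whether their mark is larger or smaller. Within each class,
\[
D(\zeta,\xi')\le D(\zeta,\xi)\quad\Longrightarrow\quad D(\xi,\xi')<D(\xi,\zeta).
\]
If also $\zeta\in N_\rho(\xi)$, then $\xi'\in N_\rho(\xi)$. This gives the sets $S$. Each satisfies $\mu(S)^2\le2\iint_{S\times S}g_\rho\le2\rho\mu(S)$, so $\mu(S)\le2\rho$.

In the sample, at most $k$ points of a class can have $\zeta$ among their $k$ nearest neighbors. Otherwise the one farthest from $\zeta$ would have $k$ strictly closer neighbors.
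\end{proof}

\subsection*{Theorem~\ref{thm:pop}}
\begin{proof}
Let $r_\rho(x)$ be the supremum of the radii of closed balls around $x$ with $F_X$-mass at most $\rho$, or $0$ if there is no such ball. Define $r'_\sigma(y)$ likewise. If $\xi'\in N_\rho(\xi)$, then $\|x-x'\|\le r_\rho(x)$. Also $r_\rho(x)\to0$ for $x$ in the support.

On $L^2(\Pi)$, let $T$ average the first argument over $N_\rho(\xi)$, and let $S$ average the second over $N_\sigma(\eta)$. By Lemma~\ref{lem:cone} and Jensen's inequality, their norms are at most $C$. For a compactly supported Lipschitz function $\phi(x,y)$, the functions $T\phi,S\phi,TS\phi$ converge boundedly to $\phi$ on the product of the supports. By density, the convergence holds in $L^2(\Pi)$ for all $\phi\in L^2(F_XF_Y)$.

\textbf{Finite $\chi^2$}: The kernel $g_\rho h_\sigma/(\rho\sigma)$ represents $\frac14(T+T^*)(S+S^*)$, and operators acting on different arguments commute. Hence
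\[
gCov^{\rho,\sigma}/(\rho\sigma)=\tfrac12\langle f,TSf\rangle+\tfrac12\langle Tf,Sf\rangle\to\chi^2.
\]
Equation~\ref{eq:bias} follows from $2ff'=f^2+f'^2-(f-f')^2$, where $f'=f(x',y')$, and from $\int g_\rho h_\sigma\,d\Pi\ge\rho\sigma/4$.

Write $\cE_\phi$ for the roughness with $\phi$ in place of $f$. If $\phi$ satisfies Equation~\ref{eq:holder}, then $\iint g_\rho=\rho$ and $\iint h_\sigma=\sigma$ give
\begin{equation}
\label{eq:rough}
\cE_\phi(\rho,\sigma)\le CM^2\big\{E\min(1,r_\rho(X))^{2s}+E\min(1,r'_\sigma(Y))^{2s}\big\},
\end{equation}
which tends to $0$. By Lemma~\ref{lem:cone}, $\cE_\phi^{1/2}$ is a seminorm bounded by $C\|\phi\|_2$. Density now gives $\cE\to0$.

\textbf{Infinite $\chi^2$}: By Lemma~\ref{lem:cone}, $gCov^{\rho,\sigma}/(\rho\sigma)=J+O(1)$, where
\[
J=(\rho\sigma)^{-1}\iint g_\rho h_\sigma\,dP\,dP.
\]
For $z=(\xi,\eta)$, let $W_z=N^*_\rho(\xi)\times N^*_\sigma(\eta)$ and $R(z)=P(W_z)/(\rho\sigma)$. Up to a $P$-null set, $W_z$ splits into $\kappa_p\kappa_q$ sets within which $g_\rho h_\sigma\ge1/4$. By the Cauchy--Schwarz inequality,
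\[
P(W_z)^2\le4\kappa_p\kappa_q\iint_{W_z\times W_z}g_\rho h_\sigma\,dP\,dP.
\]
For each $z'$, the set $\{z:z'\in W_z\}$ has $\Pi$-mass $\rho\sigma$. Integrating over $z$ therefore gives $\int R^2d\Pi\le CJ$.

For $\phi$ Lipschitz with compact support, $\int\phi R\,d\Pi=\int TS\phi\,dP\to\int\phi\,dP$. If $J$ stayed bounded along a sequence of scales tending to $0$, then $\phi\mapsto\int\phi\,dF_{XY}$ would be bounded on $L^2(F_XF_Y)$. So $F_{XY}$ would have a square integrable density, contrary to $\chi^2=\infty$. Hence $J\to\infty$.
\end{proof}

\subsection*{Lemma~\ref{lem:perm}}
\begin{proof}
We reduce to a Rademacher chaos by swapping within pairs, as in \cite{KBW,Schrab}. General inequalities for such permutation statistics are developed in \cite{Zou}.

Let $\pi_1,\pi_2$ be as in the proof of Theorem~\ref{thm:old}, and let $N=\lfloor n/8\rfloor$. Fix disjoint ordered pairs of positions $e_1,\ldots,e_N,e'_1,\ldots,e'_N$. For symmetric matrices $G,H$, put
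\[
W_{ab}=\square G_{(\pi_1e_a;\pi_1e'_b)}\;\square H_{(\pi_2e_a;\pi_2e'_b)}.
\]
The permuted value of $V(G,H)$ is $V^\pi=E[\sum_{a,b}W_{ab}\mid\pi]/(4N^2)$. Swapping the two values of $\pi_2$ on one pair changes the sign of one row or column of $W$. So for $t\ge1$,
\begin{equation}
\label{eq:chaos}
\|V^\pi\|_{L^t}\le\frac1{4N^2}\Big\|\sum_{a,b}\varepsilon_a\varepsilon'_bW_{ab}\Big\|_{L^t}.
\end{equation}
For $t=2$ the right side equals $\sqrt{V(G,G)V(H,H)}/N$. Taking the distance matrices gives $E_\pi(nc_0)^2\le C$, which handles the global scale.

Now take $G=G^\rho$, $H=H^\sigma$ and $u=\rho\sigma$. Reveal both permutations on all the $e_a$, and then on $e'_1,e'_2,\ldots$ in turn. At least $n/2$ indices are always unused. By Lemma~\ref{lem:cone} and the independence of $\pi_1,\pi_2$, the mean of $|W_{ab}|$ given the past is at most $Cu$. Also $|W_{ab}|\le4$.

If adapted variables $Y_b\in[0,L]$ have conditional means summing to at most $\Lambda$, then $e^y\le1+2y$ on $[0,1]$ gives
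\[
P\Big(\sum_bY_b>2\Lambda+Lx\Big)\le e^{-x}.
\]
Apply this to each row of $|W|$ and, by symmetry, to each column. With probability at least $1-e^{-x}$, all row and column sums of $|W|$ are at most $L=C(nu+\log n+x)$, and then $\|W\|_{op}\le L$. Apply it again to $Y_b=\min(L,\sum_a|W_{ab}|)$. With probability at least $1-2e^{-x}$, we have in addition
\[
\|W\|_F^2\le4\sum_{a,b}|W_{ab}|\le C(n^2u+Lx).
\]

The Hanson--Wright inequality \cite{RV} states that, given $W$, the chaos exceeds $C(\sqrt x\|W\|_F+x\|W\|_{op})$ in absolute value with probability at most $2e^{-x}$. Thus it exceeds $C\{n\sqrt{ux}+x(nu+\log n+x)\}$ with probability at most $4e^{-x}$. Integrating this tail bound in Equation~\ref{eq:chaos},
\[
\Big\|\frac{nV^\pi}{\sqrt u}\Big\|_{L^t}\le C\Big\{\sqrt t+t\sqrt u+\frac{t(\log n+t)}{n\sqrt u}\Big\}.
\]

Write $u=2^{-j}$ with $j\ge2$, and choose $t=3\log j=3\ell(\rho,\sigma)^2>2$. Since $t\sqrt u\le C$, $t\le C\log n$ and $n\sqrt u\ge\log^2n$, the right side is at most $C_1\ell(\rho,\sigma)$, with $C_1=C_1(p,q)$. For $x\ge1$, Markov's inequality gives
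\[
P_\pi\big\{nV^\pi\ge eC_1x\sqrt u\,\ell(\rho,\sigma)\big\}\le(ex)^{-t}\le j^{-3}x^{-2}.
\]
Fewer than $j$ scales have $u=2^{-j}$. Summing over $j$ completes the proof.
\end{proof}

\subsection*{Second Moment Bound}

The sample graphs depend on all observations, so $V(G^\rho,H^\sigma)$ is not a U-statistic with a fixed kernel. The next lemma deals with this. For a kernel, $\|\cdot\|$ denotes the operator norm on $L^2$.

\begin{lem}
\label{lem:mom}
Assume $\chi^2<\infty$, and let $\rho,\sigma\le1/2$ and $u=\rho\sigma$. Let $a,b$ be symmetric kernels with $0\le a\le g_{2\rho}$ and $0\le b\le h_{2\sigma}$. Let $A=A(\xi_1,\ldots,\xi_n)$ and $B=B(\eta_1,\ldots,\eta_n)$ be symmetric matrices, equivariant under relabeling, with $|A_{ij}|\le a(\xi_i,\xi_j)$ and $|B_{ij}|\le b(\eta_i,\eta_j)$ for $i\ne j$. Then
\[
E\,V(A,B)^2\le C(\|a\|^2\|b\|^2\chi^4+v_n),\qquad v_n=\frac{u^2\chi^2+u^{3/2}\chi^3}n+\frac{u(1+\chi^2)}{n^2}.
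\]
If $A_{ij}=a(\xi_i,\xi_j)$ and $B_{ij}=b(\eta_i,\eta_j)$, then $Var\,V(A,B)\le Cv_n$.
\end{lem}

\begin{proof}
Let $W_I=\square A_I\square B_I$ and $K=a\otimes b$. By Lemma~\ref{lem:cone}, $\int K(z,\cdot)\,d\Pi\le Cu$. Schur's test and the Cauchy--Schwarz inequality give $\|K\|\le Cu$ and $\|Kw\|_\infty\le C\sqrt u\|w\|_2$. For $I=(i,i';j,j')$,
\begin{equation}
\label{eq:env}
|W_I|\le\sum_{i_1,i_2\in\{i,i'\}}\ \sum_{j_1,j_2\in\{j,j'\}}K\big((\xi_{i_1},\eta_{i_2}),(\xi_{j_1},\eta_{j_2})\big).
\end{equation}

Consider $E(W_IW_{I'})$. Call a pair of $I$ or $I'$ free if it is disjoint from the other quadruple. If $(i,i')$ is a free pair of $I$, then by equivariance the swap $\eta_i\leftrightarrow\eta_{i'}$ changes the sign of $W_I$ and preserves $W_{I'}$. It also preserves $\Pi\otimes\Pi$. So $W_IW_{I'}$ integrates to zero over these two observations under $\Pi\otimes\Pi$, whatever the other observations are. We may therefore replace the law of every free pair by $\lambda=P\otimes P-\Pi\otimes\Pi$.

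With $f_i=f(x_i,y_i)$, the density of $|\lambda|$ is at most $|f_i|(1+f_{i'})+|f_{i'}|$. Its image under $(\xi_i,\eta_i)$ has $\Pi$-density at most $|f|+\|f\|_1$. Its image under $(\xi_i,\eta_{i'})$ has density at most $\int|f|d\nu+\int|f|d\mu$, since $\int(1+f)d\mu=1$. The other two images are symmetric. Hence the sum $w$ of the four densities satisfies $\|w\|_2\le8\chi$.

If $I$ and $I'$ are disjoint, all four pairs are free, and Equation~\ref{eq:env} gives
\[
|E(W_IW_{I'})|\le\langle w,Kw\rangle^2\le C\|a\|^2\|b\|^2\chi^4.
\]

If they share exactly one index, each has one free pair. Label the other two pairs $\{1,2\}$ and $\{1,3\}$, and let $\Psi_{1t}=\sum_{i_1,i_2\in\{1,t\}}Kw(\xi_{i_1},\eta_{i_2})$. Each $(\xi_{i_1},\eta_{i_2})$ has law $P$ or $\Pi$, so
\begin{align*}
|E(W_IW_{I'})|&\le E(\Psi_{12}\Psi_{13})\le E\Psi_{12}^2\le C\int(Kw)^2(1+|f|)\,d\Pi\\
&\le C\big(\|Kw\|_2^2+\|Kw\|_\infty\|Kw\|_2\,\chi\big)\le C(u^2\chi^2+u^{3/2}\chi^3).
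\end{align*}

In every case, $|W_I|\le16$ and Equation~\ref{eq:env} give
\[
|E(W_IW_{I'})|\le16E|W_I|\le C\|K\|\,\|1+f\|_2^2\le Cu(1+\chi^2).
\]
A fraction $O(1/n)$ of the pairs $(I,I')$ share one index, and a fraction $O(1/n^2)$ share more. This proves the first claim. For fixed kernels, disjoint quadruples are independent, and otherwise $Cov(W_I,W_{I'})\le E(W_IW_{I'})$. This proves the second.
\end{proof}

\subsection*{Theorem~\ref{thm:main}}
\begin{proof}
\textbf{(a)}: Under $H_0$, permuting the $\eta_i$ preserves the law of the marked sample. Hence the p-value is at most $\alpha$ with probability at most $\alpha$.

For (b) and (c), Lemma~\ref{lem:perm} shows that the test rejects once $n\hat c\ge x_\alpha$, where $x_\alpha$ depends only on $p,q,\alpha$. Fix $\rho,\sigma\in\mathcal D_n$. Abbreviate $G=G^\rho$, $H=H^\sigma$, $g=(g_\rho(\xi_i,\xi_j))$ and $h=(h_\sigma(\eta_i,\eta_j))$. Expanding $\square g\,\square h$ shows that $EV(g,h)=gCov^{\rho,\sigma}$.

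Let $\omega=(\log n)^{-1/4}$, and let $\mathcal G_X$ be the event that, for all $i\ne j$,
\[
F(\xi_i,\xi_j)\le(1-\omega)\rho\ \Longrightarrow\ R_{ij}\le n\rho\ \Longrightarrow\ F(\xi_i,\xi_j)\le(1+\omega)\rho.
\]
This event is invariant under relabeling. Given $\xi_i$, the $F(\xi_i,\xi_j)$ are \emph{iid} uniform with ranks $R_{ij}$. For large $n$, Chernoff's bound gives $P(\mathcal G_X^c)\le2n\exp(-\omega^2n\rho/C)$, which tends to $0$ uniformly in the distribution and the scale. On $\mathcal G_X$,
\[
G_{ij}\le g_{2\rho}(\xi_i,\xi_j),\qquad|G_{ij}-g_{ij}|\le a(\xi_i,\xi_j),\qquad\text{where }a=g_{(1+\omega)\rho}-g_{(1-\omega)\rho}.
\]
The kernel $a$ symmetrizes a kernel with row integrals $2\omega\rho$ and column integrals at most $C\rho$. So $\iint a=2\omega\rho$, and Schur's test gives $\|a\|\le C\sqrt\omega\,\rho$. Define $\mathcal G_Y$ likewise.

\textbf{(b)}: By Theorem~\ref{thm:pop}, some fixed dyadic scale has $gCov^{\rho,\sigma}>0$, and it belongs to the grid for large $n$. All entries are bounded, so the estimates above give $E|V(G,H)-V(g,h)|\to0$. The law of large numbers for U-statistics gives $V(g,h)\to gCov^{\rho,\sigma}$. Hence $n\hat c\to\infty$ in probability.

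\textbf{(c)}: Take a minimizing scale in Equation~\ref{eq:oracle}, and put $u=\rho\sigma$ and $\Lambda=n\sqrt u\,\chi^2$. Then $\Lambda\ge C_0\ell(\rho,\sigma)\ge C_0\sqrt{\log2}$, which we may assume is at least $1$. Equation~\ref{eq:bias} gives $gCov^{\rho,\sigma}\ge u\chi^2/8$. Since $n\sqrt u\ge1$,
\[
\frac{v_n}{u^2\chi^4}=\frac1{n\chi^2}+\frac1{n\sqrt u\,\chi}+\frac1{n^2u\chi^4}+\frac1{n^2u\chi^2}\le\frac4{\sqrt\Lambda}.
\]
On $\mathcal G_X\cap\mathcal G_Y$, bilinearity gives
\[
V(G,H)=V(g,h)+V\big((G-g)\I(\mathcal G_X),H\I(\mathcal G_Y)\big)+V\big(g,(H-h)\I(\mathcal G_Y)\big).
\]
By Lemma~\ref{lem:mom}, the first term has variance at most $Cv_n$, and the other two have second moments at most $C(\omega u^2\chi^4+v_n)$. By Chebyshev's inequality,
\[
P\{V(G,H)<u\chi^2/16\}\le C(\omega+\Lambda^{-1/2})+P(\mathcal G_X^c)+P(\mathcal G_Y^c).
\]
This is at most $\beta$ if $C_0$ and $n_0$ are large. Outside this event, $n\hat c\ge\Lambda/(16\ell(\rho,\sigma))\ge C_0/16$. It remains to take $C_0\ge16x_\alpha$.
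\end{proof}

\subsection*{Corollary~\ref{cor:root}}
\begin{proof}
By the proof of Theorem~\ref{thm:pop}, some fixed dyadic scale has $4\cE_\phi<\|\phi\|_2^2/2$. Since $\cE_\phi$ is continuous in $\phi\in L^2$, we have $4\cE\le\chi^2/2$ at this scale for large $n$. As $n\chi^2\to\infty$, Equation~\ref{eq:oracle} eventually holds for every $\beta$.
\end{proof}

\subsection*{Theorem~\ref{thm:rate}}
\begin{proof}
Here constants may also depend on the class. Let $t\le1$. If $r_\rho(x)>t$, the closed ball of radius $t$ around $x$ has mass at most $\rho$. Under (D2) this forces $t^{p_0}\le M\rho$. Under (D1) it forces $x$ to lie in a covering set of mass at most $\rho$, so $P(r_\rho(X)>t)\le M\rho t^{-p_0}$. As $p_0>2s$, it follows that
\[
E\min(1,r_\rho(X))^{2s}\le\int_0^12st^{2s-1}\min(1,M\rho t^{-p_0})\,dt\le C\rho^{2s/p_0}.
\]
In both cases, Equation~\ref{eq:rough} gives $\cE(\rho,\sigma)\le C(\rho^{2s/p_0}+\sigma^{2s/q_0})$.

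Write $\delta=\delta_n(s)$, and choose dyadic $\rho$ and $\sigma$ within a factor $2$ of $\delta^{p_0/s}$ and $\delta^{q_0/s}$. Then
\[
n\rho=n^{(4s+q_0-p_0)/(4s+p_0+q_0)+o(1)},
\]
and symmetrically for $\sigma$. Both exponents are positive, so $\rho,\sigma\in\mathcal D_n$ for large $n$. At this scale $\cE\le C\delta^2$ and
\[
\frac{\ell(\rho,\sigma)}{n\sqrt{\rho\sigma}}\le C\,\frac{\sqrt{\log\log n}}n\,\delta^{-(p_0+q_0)/(2s)}=C\delta^2.
\]
Theorem~\ref{thm:main}(c) now applies.
\end{proof}

\subsection*{Theorem~\ref{thm:lower}}
\begin{proof}
\textbf{(a)}: Let $d=p+q$, and let $\psi$ be a compactly supported $C^1$ orthonormal wavelet. At a large level $j$, there are $N_j\asymp2^{jd}$ functions $\psi_{j\lambda}(z)=\prod_{i=1}^d2^{j/2}\psi(2^jz_i-\lambda_i)$, $\lambda\in\mathbb Z^d$, supported in $[0,1]^d$. Let $\mathcal J$ be the set of integers $j$ with $2^{-js_j}=\delta_n(s_j)$ for some $s_j\in[s_1,s_2]$. Then $|\mathcal J|\asymp\log n$. For $j\in\mathcal J$ put
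\[
f=c\,\delta_n(s_j)N_j^{-1/2}\sum_\lambda\varepsilon_\lambda\psi_{j\lambda}.
\]
We have $\|f\|_\infty\le Cc2^{-js_j}$ and $\|\nabla f\|_\infty\le Cc2^{j(1-s_j)}$. For small $c$, the density $1+f$ has uniform marginals, belongs to $\cH(s_j,M,p,q)$, and has $\chi=c\delta_n(s_j)$.

Let $L_j$ be the likelihood ratio of the sample against the uniform law, averaged over the signs. Under the uniform law, orthogonality gives $E(L_jL_{j'})=1$ for $j\ne j'$. With $\tilde f$ an independent copy of $f$,
\[
EL_j^2=E(1+\langle f,\tilde f\rangle)^n\le\exp\{n^2c^4\delta_n(s_j)^4/(2N_j)\}\le(\log n)^{Cc^4}.
\]
If $Cc^4<1$, the average of the $L_j$ tends to $1$ in $L^2$. The average power is then at most $\alpha+o(1)$.

\textbf{(b)}: Put $\gamma=2n^{-b}$. Take regular grids in $[0,1]^p$ and $[0,1]^q$ with spacing at least $\gamma^{1/s}$, having $N\asymp\gamma^{-p/s}$ and $2B\asymp\gamma^{-q/s}$ points. The assumptions give
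\[
\vartheta:=n/N\to0,\qquad N\vartheta^3\gamma^4/B\asymp n^3\gamma^{(4s+2p+q)/s}\to0.
\]
Independently declare each site $i$ of the first grid heavy with probability $\vartheta$, and light otherwise. Let $\lambda_i=1$ at heavy sites and $\lambda_i=\vartheta$ at light sites. Let $X$ take the value $i$ with probability $\lambda_i/\Lambda$, where $\Lambda=\sum_i\lambda_i=(2+o_P(1))n$. The light sites carry mass $1/2+o_P(1)$.

Under the null, $Y$ is uniform on the second grid and independent of $X$. Under the alternative,
\[
P(Y=y\mid X=i)=(1+\gamma e_{iy})/(2B).
\]
Here $e_{iy}=0$ at heavy sites. At light sites, the second grid is split into $B$ fixed pairs, and each pair independently receives the values $(1,-1)$ or $(-1,1)$ with equal probability.

With $\bar e_y=\sum_i\lambda_ie_{iy}/\Lambda$, we have $f=\gamma(e_{iy}-\bar e_y)/(1+\gamma\bar e_y)$. So $|f|\le4\gamma$ for large $n$, and Equation~\ref{eq:holder} holds with $M=8$. The marginal of $X$ satisfies (D1), and that of $Y$ satisfies (D2). Since $E\bar e_y^2\le1/N$, we get $\chi^2=(1/2+o_P(1))\gamma^2$. Thus the alternative lies in the stated set with probability tending to $1$.

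Draw a Poisson$(\Lambda)$ number of observations. This number exceeds $n$ with probability tending to $1$, so it suffices to show that the two mixtures of such samples merge in total variation. Under either mixture the data at different sites are \emph{iid}, and the count $K$ at a site has the same law.

Given a light site with $K=k$, the chi-square divergence between the two laws of its $y$-values is $E(1+\gamma^2\bar\varepsilon)^k-1$, where $\bar\varepsilon$ is the mean of $B$ signs. This is zero for $k\le1$, and at most $2^k\gamma^4/B$ by the binomial expansion. Also $P(\text{light},K=k)\le\vartheta^k/k!$ and $P(K=k)\ge\vartheta e^{-1}/k!$. The divergence at one site is therefore at most
\[
\sum_{k\ge2}\frac{P(\text{light},K=k)^2}{P(K=k)}\cdot\frac{2^k\gamma^4}B\le\frac{e^3\vartheta^3\gamma^4}B.
\]
The total divergence is at most $\exp(e^3N\vartheta^3\gamma^4/B)-1\to0$, which completes the proof.
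\end{proof}

\end{document}
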